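\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\rk}{\operatorname{rk}}
\title{Local Finite-Time Tracking of Generic 3D Formations from Bearings Alone: Connectivity in Place of Elevation Angle Rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elevation angle control steers a spatial formation without communication or a common frame, but every agent must carry a ball of known radius, which turns bearings into distances. This paper shows that, near a generic target and with at least three leaders, the balls can be removed and rigidity can be replaced by connectivity. Suppose that the sensing graph is undirected, that no follower can be cut off from the leaders by deleting two other agents, and that no two followers can be cut off by deleting one other follower and two edges. We construct a continuous time-invariant law that uses only the directions to neighbors, measured in unknown and possibly rotating frames. From initial positions near the target, it brings the tracking error exactly to zero in finite time, despite unknown constant disturbances and an unknown constant leader velocity. Its gains are computed offline from the target and a bound on these unknowns. The graph condition holds for every rigid graph with at least three leaders, and for graphs with about half as many edges. When every follower has three neighbors, it is also necessary within the class of finite-dimensional, continuous, time-invariant, frame-independent laws.
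\end{abstract}

\section{Introduction}

A camera gives the direction to a neighbor much more readily than the distance. This has motivated formation control laws that use bearings only. The standard laws compare each bearing with a desired vector, so the agents must either share a coordinate frame or obtain their relative orientations \cite{zhao}. One would like to dispense with distances, a common frame and communication all at once.

Angles between bearings do not depend on the frame. Planar angle-based formations are studied in \cite{jing19,chen21}. The spatial designs of \cite{chen23} treat sequentially constructed formations and, as noted in \cite{cheah}, involve an exchange of measurements. The recent dihedral angle controller of \cite{wan} uses relative positions and communication. Rigidity under body-frame bearings, and its relation to angle rigidity, is developed in \cite{michieletto,presenza}. That theory asks whether the pooled measurements determine the formation, whereas a follower that cannot communicate has only its own.

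Elevation angles \cite{chensun} avoid both the common frame and communication on arbitrary rigid graphs. Disturbances were treated in this setting in \cite{garanayak}. Cheah and Deghat \cite{cheah} added moving leaders and proposed an adaptive law aimed at finite-time input-to-state stability (FTISS) and asymptotic rejection of constant disturbances. In 3D, these methods attach a ball of known radius to each agent. The apparent size of the ball gives the distance, and the control law is then a distance-based one. We ask whether the tracking problem of \cite{cheah} can still be solved when the agents are points.

The difficulty is that an angle error is known only at the vertex of the angle, while its gradient involves three agents. Moreover, the leaders do not react, so any angles at the leaders are useless. When relative positions are measured, there are non-gradient designs based on principal minors \cite{yu}, and some of them need only rooted connectivity \cite{lin14,lin16}. Non-rigid graphs are also allowed in \cite{jing18}. We borrow the principal minor strategy. The main task is to prove that the minors are nonzero for pure bearings in 3D, and we know of no earlier result of this kind for general graphs.

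The contributions are as follows. Throughout, the sensing graph is undirected and the target is generic.\\
($i$) Under the two cut conditions in the abstract, every set of followers is locally fixed by its own measurements when the remaining agents are held still (Theorem 1). The proof sends the remaining agents to infinity. In the limit, translations and frame rotations become the real and imaginary parts of one complex parallel redrawing.\\
($ii$) Under the same conditions, a continuous time-invariant law of the proportional-integral type used in \cite{cheah} gives local, exact, finite-time tracking under constant disturbances, and an FTISS estimate under varying ones (Theorem 2). One gain is tuned to a bound on the disturbances. For constant disturbances and fixed frames, a synchronized start-up stage removes the need for this bound (Theorem 3).\\
($iii$) For two broad classes of time-invariant laws, the first cut condition and a weaker form of the second are necessary (Theorem 4). The necessary and sufficient conditions coincide when the followers have degree three. The sufficient conditions cover every elevation angle rigid graph with at least three leaders. For an even number $n_f$ of followers, the least possible number of edges at the followers is $3n_f/2+2$, against at least $3n_f$ under rigidity (Corollaries 1 and 2).

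The convergence results are local, and the gains are designed centrally. The case of two leaders, which \cite{cheah} allows, is not covered: the formation can then rotate about the line through the leaders without changing any angle.\vspace{0.2cm}\\
\textit{Notations:}\\
The Euclidean and spectral norms are written $\|\cdot\|$, and $\|\cdot\|_\infty$ is the supremum of a norm over time. For $\beta>0$, the vector $\sig(x)^\beta$ has entries $\operatorname{sign}(x_k)|x_k|^\beta$. The imaginary unit is $\mathrm{i}$. The products $a^\top b$ and $a\times b$ are extended bilinearly to $\mathbb C^3$. The letter $c$ denotes positive constants whose value may change from line to line.

\section{Preliminaries}
\subsection{Graph Theory and Bearing Rigidity}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph on $n$ agents with positions $p_i\in\mathbb R^3$. The agents are divided into $n_l$ leaders $\mathcal V_l$ and $n_f\ge1$ followers $\mathcal V_f$. The neighbors of $i$ form the set $\mathcal N_i$. For $S\subseteq\mathcal V_f$, let $\mathcal N(S)$ be the set of agents outside $S$ that have a neighbor in $S$. Let $\partial S$ be the set of edges with exactly one end in $S$, and $\mathcal E_S$ the set of edges with at least one end in $S$.

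Write $e_{ij}=p_j-p_i$ and $g_{ij}=e_{ij}/\|e_{ij}\|$. The frame of agent $i$ is $Q_i\in\mathrm{SO}(3)$, and its local bearings are ${}^ig_{ij}=Q_i^\top g_{ij}$. A statement holds for \textit{generic} $p$ if it holds outside a proper algebraic subset of $\mathbb R^{3n}$ that depends only on the graph. In particular, no three points of a generic configuration are collinear.

For $\mathcal F\subseteq\mathcal E$, let $\mathcal V(\mathcal F)$ be the set of ends of its edges, and define the linear map
\begin{equation}\label{B}
B_{\mathcal F}(p)z=\big(e_{ij}\times(z_j-z_i)\big)_{ij\in\mathcal F}.
\end{equation}
This is a form of the bearing rigidity matrix. The elements of its kernel are called parallel redrawings. Let $\rk(\mathcal F)$ be its generic, and hence maximal, rank. We use two known results.\vspace{0.2cm}\\
\textbf{Lemma 1 (\cite[Theorem 8.2.2]{whiteley}; see also \cite[Section 6]{tanigawa}).} \textit{It holds that}
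\[
\rk(\mathcal F)=\min\sum_{b}\big(3|\mathcal V(\mathcal F_b)|-4\big),
\]
\textit{where the minimum is over the partitions of $\mathcal F$ into nonempty blocks $\mathcal F_b$.}\vspace{0.2cm}\\
\textbf{Lemma 2 \cite{rado}.} \textit{Let $\mathcal U_k$, $k\in I$, be finitely many subspaces of a finite-dimensional vector space. Linearly independent vectors $a_k\in\mathcal U_k$ exist if and only if $\dim\sum_{k\in J}\mathcal U_k\ge|J|$ for every $J\subseteq I$.}

\subsection{Frame-Independent Bearing Errors}
Let $p^*$ be a generic target with bearings $g_{ij}^*$. For each follower $i$, fix two of its neighbors. Apply the Gram--Schmidt process to the two bearings and append the cross product of the resulting vectors. This gives the columns of a matrix $F_i(p)\in\mathrm{SO}(3)$, which is smooth near $p^*$. Define
\begin{equation}\label{s}
R_i=F_i(p)F_i(p^*)^\top,\qquad s_i=\big(R_i^\top g_{ij}-g_{ij}^*\big)_{j\in\mathcal N_i}.
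\end{equation}
The same formulas, applied to the local bearings, give ${}^iR_i=Q_i^\top R_i$ and the same vector $s_i$. Follower $i$ can therefore compute ${}^iR_i$ and $s_i$.

Let $C_i$ be the Jacobian of $s_i$ at $p^*$ with respect to the follower positions, and let $C_S$ stack the $C_i$ with $i\in S$. Consider a follower velocity $x\in\mathbb R^{3n_f}$, and put $x_j=0$ for the leaders. If $C_ix=0$, then $\dot g_{ij}=\Omega_i\times g_{ij}$ for all $j\in\mathcal N_i$, where $\Omega_i$ is the angular velocity of $R_i$. Conversely, a common rotation of the bearings does not change $s_i$. Thus $C_ix=0$ if and only if some $\Omega_i\in\mathbb R^3$ satisfies
\begin{equation}\label{motion}
e_{ij}\times\big(x_j-x_i-\Omega_i\times e_{ij}\big)=0,\qquad j\in\mathcal N_i,
\end{equation}
at $p=p^*$.\vspace{0.2cm}\\
\textbf{Definition 1.} \textit{A set $S\subseteq\mathcal V_f$ is locked at $p$ if the equations \eqref{motion} for $i\in S$, with $x_j=0$ for $j\notin S$, force $x_i=\Omega_i=0$ for all $i\in S$.}\vspace{0.2cm}

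If $S$ is locked at $p^*$, then the $3|S|$ columns of $C_S$ that belong to $S$ are linearly independent.

\section{Finite-Time Formation Tracking from Bearings Alone}
This section states the problem and the control law, proves the rigidity theorem on which the gains rest, and then analyzes the closed loop.

\subsection{Problem Formulation}
As in \cite{cheah}, the agents obey
\begin{equation}\label{dyn}
\dot p_i=v^*\quad(i\in\mathcal V_l),\qquad \dot p_i=Q_i\,{}^iu_i+\omega_i\quad(i\in\mathcal V_f).
\end{equation}
The followers do not know the leader velocity $v^*$, the disturbances $\omega_i$ or the frames $Q_i$. All three may vary with time unless stated otherwise. The leaders start at their positions in $p^*$. For each follower, define the tracking error and the total disturbance by
\[
x_i(t)=p_i(t)-p_i^*-\int_0^tv^*(\tau)\,d\tau,\qquad w_i=\omega_i-v^*.
\]
Then $\dot x_i=Q_i\,{}^iu_i+w_i$, and $R_i$ and $s_i$ are functions of the stacked error $x$. The stacked vector $w$ is assumed to be Lipschitz in time.\vspace{0.2cm}\\
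\textit{Assumption 1: The graph $\mathcal G$ is fixed and undirected. Each follower has at least two neighbors, can tell them apart, and measures only their local bearings. The agents do not communicate.}\vspace{0.2cm}\\
\textit{Assumption 2: The target $p^*$ is generic.}\vspace{0.2cm}\\
\textit{Assumption 3: The graph satisfies the following conditions.}
\begin{itemize}
\item[(C1)] \textit{$|\mathcal N(S)|\ge3$ for every nonempty $S\subseteq\mathcal V_f$.}
\item[(C2)] \textit{For every $S\subseteq\mathcal V_f$ with $|S|\ge2$ and every follower $o\notin S$, at least three edges of $\partial S$ do not end at $o$.}
\end{itemize}
These are the two cut conditions of the abstract. Taking $S=\mathcal V_f$ in (C1) gives $n_l\ge3$.\vspace{0.2cm}\\
\textbf{Problem 1.} \textit{Under Assumptions 1--3, find a continuous time-invariant law for each follower such that $x$ reaches zero in finite time and stays there, for every small $x(0)$ and every constant $w$ within a given bound.}

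\subsection{Bearing-Only Control Law}
Number the $N=3n_f$ follower coordinates by $k=1,\dots,N$. For $\gamma,\delta>0$, let
\[
\Gamma=\gamma\operatorname{diag}(\delta,\delta^2,\dots,\delta^N),
\]
and let $\Gamma_i$ be the $3\times3$ diagonal block that belongs to follower $i$. The control law is
\begin{equation}\label{law}
\begin{split}
\sigma_i&=\Gamma_iK_is_i,\\
{}^iu_i&=-{}^iR_i\big(\sig(\sigma_i)^\alpha+\hat w_i\big),\\
\dot{\hat w}_i&=\Gamma_i\sig(\sigma_i)^{2\alpha-1},\qquad \hat w_i(0)=0.
\end{split}
\end{equation}
Here $K_i\in\mathbb R^{3\times3|\mathcal N_i|}$ is constant and $\alpha\in(\frac12,1]$. The right-hand sides are continuous. Since $Q_i\,{}^iR_i=R_i$, the frames cancel from the closed loop.

The exponents are those of the usual homogeneous family that joins the super-twisting algorithm \cite{levant} to linear proportional-integral control. The graded gains follow an idea of Fisher and Fuller \cite{fisher}. It remains to show that suitable matrices $K_i$ exist.

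\subsection{Rigidity Analysis}
\textbf{Theorem 1.} \textit{Under Assumption 3, every nonempty set $S$ of followers is locked at generic $p$.}\\
\textit{Proof.} The coefficients of \eqref{motion} are polynomials in $p$. It therefore suffices to find, for each $S$, one configuration at which $S$ is locked.

\textit{Step 1: sending the other agents to infinity.} Choose distinct unit vectors $h_\ell$ for $\ell\in\mathcal N(S)$. For $\varepsilon>0$, put $p_\ell=h_\ell/\varepsilon$ and substitute $\Omega_i=\varepsilon y_i$.

An edge $ij$ inside $S$ contributes \eqref{motion} at both of its ends. Subtracting one equation from the other shows that the pair is equivalent to
\begin{equation}\label{inner}
e_{ij}\times(x_j-x_i-\varepsilon y_i\times e_{ij})=0,\qquad e_{ij}\times(y_j-y_i)=0.
\end{equation}
An edge $i\ell\in\partial S$ with $i\in S$ contributes
\begin{equation}\label{outer}
(h_\ell-\varepsilon p_i)\times\big(x_i+y_i\times(h_\ell-\varepsilon p_i)\big)=0.
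\end{equation}
If \eqref{inner}--\eqref{outer} have only the zero solution at $\varepsilon=0$, the same holds for small $\varepsilon>0$. We may thus set $\varepsilon=0$.

Complete $h_\ell$ to a right-handed orthonormal basis $(a_\ell,b_\ell,h_\ell)$. Equation \eqref{outer} becomes
\[
a_\ell^\top x_i+b_\ell^\top y_i=0,\qquad b_\ell^\top x_i-a_\ell^\top y_i=0.
\]
With $z_i=x_i+\mathrm{i}y_i$ and $\nu_\ell=a_\ell-\mathrm{i}b_\ell$, the whole system is complex linear:
\begin{equation}\label{cx}
e_{ij}\times(z_j-z_i)=0\quad(ij\text{ inside }S),\qquad \nu_\ell^\top z_i=0\quad(i\ell\in\partial S).
\end{equation}
This is a spatial, complex analogue of the direction-slider networks of \cite{streinu}, with the difference that many sliders may share one normal $\nu_\ell$.

We have $\nu_\ell^\top\nu_\ell=0$ and $\bar\nu_\ell\times\nu_\ell=-2\mathrm{i}h_\ell$. The second identity shows that the line $\mathbb C\nu_\ell$ determines $h_\ell$. The $\nu_\ell$ therefore represent distinct points of a smooth conic in the complex projective plane. A line meets such a conic in at most two points, so any three of the $\nu_\ell$ are linearly independent.

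\textit{Step 2: differentiating a hypothetical solution.} Suppose that \eqref{cx} has a nonzero solution for every real $(p_i)_{i\in S}$. Then its coefficient matrix has dependent columns over the field of rational functions in these positions. Clearing denominators gives a solution $z(p)$ that is polynomial in $p$ and not identically zero.

Partition $S$ by placing $i$ and $j$ in the same part when $z_i$ and $z_j$ are the same polynomial. Call this partition $\mathcal P$, and let $\mathcal F$ be the set of edges inside $S$ that join different parts. Let $\mathcal W\subseteq\mathbb C^{3|S|}$ consist of the vectors that are constant on each part and satisfy the second group of equations in \eqref{cx}. This space does not depend on $p$. By the independence of any three $\nu_\ell$,
\begin{equation}\label{dimW}
\dim\mathcal W=\sum_{X\in\mathcal P}(3-\kappa_X),\qquad \kappa_X=\min\{3,|\mathcal N(X)\setminus S|\}.
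\end{equation}

Fix a real $p$ at which $z\ne0$, $z_i\ne z_j$ for all $ij\in\mathcal F$, and $B_{\mathcal F}(p)$ has rank $\rk(\mathcal F)$, with the $p_i$ distinct. Then $z_j-z_i=\lambda_{ij}e_{ij}$ with $\lambda_{ij}\ne0$ for $ij\in\mathcal F$. Let $z'$ be the derivative of $z(p)$ in an arbitrary real direction $q$. Both $z$ and $z'$ lie in $\mathcal W$. Differentiating \eqref{cx} gives
\[
e_{ij}\times(z_j'-z_i')=\lambda_{ij}\,e_{ij}\times(q_j-q_i),\qquad ij\in\mathcal F.
\]
As $q$ varies, the right-hand sides span a complex space of dimension $\rk(\mathcal F)$. Hence the restriction of $B_{\mathcal F}(p)$ to $\mathcal W$ has rank at least $\rk(\mathcal F)$. Its kernel contains $z\neq0$, and so
\[
\dim\mathcal W\ge\rk(\mathcal F)+1.
\]
However, Lemma 4 in the Appendix and \eqref{dimW} give $\rk(\mathcal F)\ge\dim\mathcal W$. This contradiction shows that \eqref{cx} has only the zero solution for some real $p$. $\hfill\blacksquare$\vspace{0.2cm}

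Theorem 1 allows each follower to compress its measurements into three numbers without losing rank.\vspace{0.2cm}\\
\textbf{Lemma 3.} \textit{Under Assumptions 1--3, there are matrices $K_i$ such that the $N\times N$ matrix $A$ with block rows $K_iC_i$ factors as $A=LU$, where $L$ is lower triangular, $U$ is upper triangular, and both have unit diagonal.}\\
\textit{Proof.} Let $i(k)$ be the follower that owns coordinate $k$. Row $k$ of $A$ can be any vector in the row space of $C_{i(k)}$. Fix $I\subseteq\{1,\dots,N\}$. For $k\in I$, let $\mathcal U_k$ be the restriction of that row space to the columns in $I$.

Take a nonempty $J\subseteq I$ and put $S=\{i(k):k\in J\}$. Since $S$ is locked, the columns of $C_S$ indexed by $J$ are independent. Thus $\dim\sum_{k\in J}\mathcal U_k\ge|J|$. By Lemma 2, the principal minor of $A$ on $I$ is a nonzero polynomial in the entries of the $K_i$.

For almost every choice of the $K_i$, all principal minors are therefore nonzero. Rescale the rows in order so that each leading principal minor equals one. Gaussian elimination then gives the factorization. $\hfill\blacksquare$

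\subsection{Stability Analysis}
\textbf{Theorem 2.} \textit{Let Assumptions 1--3 hold, let $\alpha\in(\frac12,1)$, and take the $K_i$ from Lemma 3. There are constants $\delta,r_0,c>0$ with the following property. Given $\bar w\ge0$, let $\gamma$ be sufficiently large. If $\|x(0)\|\le r_0$, $\|w\|_\infty\le\bar w$ and $\|\dot w\|_\infty\le\bar w$, then every solution of \eqref{dyn}--\eqref{law} exists for all $t\ge0$, is free of collisions, and satisfies}
\begin{equation}\label{est}
\|x(t)\|\le\frac c\gamma\left(\frac{\|\dot w\|_\infty}{\gamma}\right)^{\frac1{2\alpha-1}}\qquad\textit{for all }t\ge c\gamma^{-\alpha}.
\end{equation}
\textit{If $w$ is constant, then $x=0$ and $\hat w=w$ from that time on, so Problem 1 is solved. For $\alpha=1$ and constant $w$, the same construction gives a smooth law for which this equilibrium is exponentially stable.}\\
\textit{Proof.} \textit{Step 1: coordinates.} Let $K$ and $R$ be the block diagonal matrices formed from the $K_i$ and the $R_i$, and let $s$ stack the $s_i$. The map
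\[
\zeta(x)=L^{-1}Ks(x)=Ux+O(\|x\|^2)
\]
is a diffeomorphism near zero. Put $\xi=\Gamma\zeta$ and $\eta=\hat w-w$. Then
\[
\dot x=-R\big(\sig(\sigma)^\alpha+\eta\big)+(I-R)w,\qquad \sigma=\Gamma L\Gamma^{-1}\xi=(I+\Delta_1)\xi .
\]
The nonzero entries of $\Delta_1$ are $L_{kj}\delta^{k-j}$ with $k>j$, so $\Delta_1\to0$ as $\delta\to0$. Since $R=I$ at $x=0$, the closed loop takes the form
\begin{equation}\label{cl}
\begin{split}
\Gamma^{-1}\dot\xi&=-(U+\Delta_2)\big(\sig(\sigma)^\alpha+\eta\big)+d_1,\\
\Gamma^{-1}\dot\eta&=\sig(\sigma)^{2\alpha-1}+d_2,
\end{split}
\end{equation}
where $\|\Delta_2\|\le c\|x\|$, $\|d_1\|\le c\bar w\|x\|$ and $d_2=-\Gamma^{-1}\dot w$.

\textit{Step 2: one coordinate.} We use weighted homogeneity \cite{bhat}, with weight $1$ for $\xi_k$ and weight $\alpha$ for $\eta_k$. Let $\varrho_k=|\xi_k|+|\eta_k|^{1/\alpha}$ and $\varrho=\sum_k\varrho_k$. Consider the planar system
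\begin{equation}\label{scalar}
\xi_k'=-\sig(\xi_k)^\alpha-\eta_k,\qquad \eta_k'=\sig(\xi_k)^{2\alpha-1},
\end{equation}
and the $C^1$ functions
\[
E_k=\frac{|\xi_k|^{2\alpha}}{2\alpha}+\frac{\eta_k^2}2,\qquad V_k=ME_k^{\frac{1+\alpha}{2\alpha}}+\xi_k\eta_k.
\]
Along \eqref{scalar},
\[
V_k'=-M\frac{1+\alpha}{2\alpha}E_k^{\frac{1-\alpha}{2\alpha}}|\xi_k|^{3\alpha-1}+|\xi_k|^{2\alpha}-\eta_k\sig(\xi_k)^\alpha-\eta_k^2 .
\]
On the compact curve $E_k=1$, the last three terms have a negative sum near $\xi_k=0$. Elsewhere on the curve, the first term dominates once $M$ is large. Fix $M$ so that $V_k>0$ and $V_k'<0$ on this curve. By homogeneity, $V_k$ is comparable to $\varrho_k^{1+\alpha}$, and for some $c_1>0$,
\[
V_k'\le-c_1\varrho_k^{2\alpha},\qquad |\partial V_k/\partial\xi_k|\le c\varrho_k^\alpha,\qquad |\partial V_k/\partial\eta_k|\le c\varrho_k.
\]

\textit{Step 3: all coordinates.} For $H>1$, define
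\[
V=\sum_{k=1}^NH^{2k}\delta^{-k}V_k .
\]
Then $\dot V/\gamma$ is the sum over $k$ of $H^{2k}\nabla V_k$ applied to the $k$th pair of right-hand sides in \eqref{cl}. Suppose first that $\Delta_1$, $\Delta_2$, $d_1$ and $d_2$ vanish. Because $U$ is upper triangular with unit diagonal, writing $\pi_k=H^k\varrho_k^\alpha$ gives
\[
\dot V/\gamma\le-c_1\sum_k\pi_k^2+c\sum_{k<j}H^{k-j}\pi_k\pi_j .
\]
Fix $H$ so large that this quadratic form is negative definite.

By continuity on the compact set $\varrho=1$ and by homogeneity, there are $\theta,c_2>0$, independent of $\delta$ and $\gamma$, such that
\begin{equation}\label{decay}
\dot V\le-c_2\gamma\varrho^{2\alpha}
\end{equation}
whenever
\begin{equation}\label{small}
\|\Delta_1\|\le\theta,\quad\|\Delta_2\|\le\theta,\quad\|d_1\|\le\theta\varrho^\alpha,\quad\|d_2\|\le\theta\varrho^{2\alpha-1}.
\end{equation}

\textit{Step 4: choice of parameters.} Fix $\delta$ so that $\|\Delta_1\|\le\theta$. From now on, constants may depend on $\delta$ but not on $\gamma$ or $\bar w$. The function $V$ is comparable to $\varrho^{1+\alpha}$, and $\|\zeta\|\le c\varrho/\gamma$.

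Let $\mathcal D=\{V\le(\gamma r)^{1+\alpha}\}$. On this set $\|\zeta\|\le cr$. Fix $r$ so small that on $\mathcal D$ the coordinates are valid, $\|x\|\le1$, the agents are apart, and $\|\Delta_2\|\le\theta$. On $\mathcal D$ we then have $\|x\|\le c\varrho/\gamma$ and
\[
\|d_1\|\le c\bar w\|x\|^\alpha\le c\bar w\gamma^{-\alpha}\varrho^\alpha .
\]
The third condition in \eqref{small} thus holds for large $\gamma$. Since $\|d_2\|\le c\|\dot w\|/\gamma$, there are $c_3,c_4>0$ such that, on $\mathcal D$,
\begin{equation}\label{ftiss}
V\ge c_3\left(\frac{\|\dot w\|}\gamma\right)^{\frac{1+\alpha}{2\alpha-1}}\quad\Longrightarrow\quad\dot V\le-c_4\gamma V^{\frac{2\alpha}{1+\alpha}}.
\end{equation}
For large $\gamma$, the premise holds near the boundary of $\mathcal D$, so the compact set $\mathcal D$ is forward invariant. Moreover,
\[
\varrho(0)\le c\big(\gamma\|x(0)\|+\bar w^{1/\alpha}\big).
\]
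The initial state therefore lies in $\mathcal D$ if $r_0$ is a small multiple of $r$ and $\gamma$ is large.

For $\alpha<1$, integrate \eqref{ftiss}. Within a time $c(\gamma r)^{1-\alpha}/\gamma$, the function $V$ is at most the threshold in \eqref{ftiss} evaluated at $\|\dot w\|_\infty$, and it remains so. This gives \eqref{est}, and it gives $V=0$ when $w$ is constant. For $\alpha=1$ and constant $w$, \eqref{ftiss} reads $\dot V\le-c_4\gamma V$ with $V$ a positive definite quadratic form. $\hfill\blacksquare$\vspace{0.2cm}

For $\alpha<1$, implication \eqref{ftiss} is the FTISS-Lyapunov inequality of \cite{hong}, valid on $\mathcal D$. Its input is $\dot w$. In \cite{cheah} the input is the estimation error $\hat w-w$, which is why finite-time convergence is claimed there only to a neighborhood of the target.

\section{Formation Tracking without a Disturbance Bound}
\subsection{Problem Formulation}
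The gain $\gamma$ depends on $\bar w$. We now remove this dependence when the frames and $w$ are constant, as they are in \cite{cheah}.\vspace{0.2cm}\\
\textbf{Problem 2.} \textit{Suppose that Assumptions 1--3 hold, that the $Q_i$ and $w$ are constant, and that the followers share a clock. Achieve $x=0$ after a finite time, from a neighborhood of $x=0$. The control law, the time and the neighborhood must not depend on $w$.}\vspace{0.2cm}

The initial bearings form a consistent reference that every follower knows in its own frame. We return the formation to these bearings at a prescribed time $T$ by a barrier law, in the manner of funnel control \cite{ilchmann}. The average input then reveals $w$.

A superscript $0$ denotes the value at $t=0$, and $l_{ij}^0=\|e_{ij}^0\|$. Let
\[
\rho(t)=\rho_0\Big(1-\frac tT\Big),\qquad\beta_{ij}=\frac1\rho\left(\frac{g_{ij}}{g_{ij}^\top g_{ij}^0}-g_{ij}^0\right),\qquad\psi(\beta)=-\log(1-\|\beta\|^2).
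\]
On $[0,T)$, follower $i$ applies the input $u_i=Q_i\,{}^iu_i$ given by
\begin{equation}\label{start}
u_i=\sum_{j\in\mathcal N_i}\Big[\nabla\psi(\beta_{ij})+\rho\big(\psi(\beta_{ij})-\beta_{ij}^\top\nabla\psi(\beta_{ij})\big)g_{ij}^0\Big].
\end{equation}
The same formula in local bearings gives ${}^iu_i$. From time $T$ on, the follower applies \eqref{law} with $\alpha<1$, $\hat w_i(T)=0$ and gains tuned for $\bar w=0$. To this it adds the constant input $T^{-1}\int_0^T{}^iu_i\,dt$.

\subsection{Stability Analysis}
\textbf{Theorem 3.} \textit{In the setting of Problem 2, let $T>0$. There are $\rho_0,r_1>0$ such that, for $\|x(0)\|\le r_1$ and every constant $w$, the inputs above are bounded, no collision occurs, and $x(t)=0$ for $t\ge T+c\gamma^{-\alpha}$.}\\
\textit{Proof.} Put $y=x-x(0)$, $a_{ij}=e_{ij}^\top g_{ij}^0$, and
\[
W=\sum_{ij\in\mathcal E}a_{ij}\psi(\beta_{ij}),\qquad\Sigma=\sum_{ij\in\mathcal E}l_{ij}^0\,\beta_{ij}^\top\nabla\psi(\beta_{ij}).
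\]
We work in the domain where all $a_{ij}>0$ and $\|\beta_{ij}\|<1$, which contains the initial state. Differentiation shows that \eqref{start} is $u=-\rho\nabla_yW$.

The component of $y_j-y_i$ normal to $g_{ij}^0$ is $\rho a_{ij}\beta_{ij}$. Since $\mathcal V_f$ is locked, taking all $\Omega_i=0$ in Definition 1 shows that these components determine $y$, uniformly for small $x(0)$. Hence $\|y\|\le c\rho(1+\|y\|)$. For small $\rho_0$, it follows that $\|y\|\le c\rho$, that $l_{ij}^0/2\le a_{ij}\le2l_{ij}^0$, and that the agents stay apart.

The inequality $\beta^\top\nabla\psi\ge2\psi$ gives $W\le\Sigma$. Each term of $W$ is homogeneous of degree one in $e_{ij}$, so Euler's identity gives
\[
-y^\top u=\rho\sum_{ij\in\mathcal E}\Big[a_{ij}\psi(\beta_{ij})-l_{ij}^0\big(\psi(\beta_{ij})-\beta_{ij}^\top\nabla\psi(\beta_{ij})\big)\Big]\ge\frac{\rho\Sigma}2 .
\]
Thus $W\le\Sigma\le c\|u\|$. Finally,
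\[
\rho\dot W=-u^\top(u+w)+\frac{\rho_0}T\sum_{ij\in\mathcal E}a_{ij}\beta_{ij}^\top\nabla\psi(\beta_{ij})\le\|u\|\big(\|w\|+c-\|u\|\big).
\]
So $W$ decreases whenever it is large, and it is bounded. Each $\|\beta_{ij}\|$ is then bounded away from one. The solution exists on $[0,T)$, the input is bounded, and $y\to0$ as $t\to T$.

Integrating $\dot y=u+w$ gives $T^{-1}\int_0^Tu\,dt=-w$. The added constant input therefore cancels $w$ exactly. Since $x(T)=x(0)$, Theorem 2 applies from time $T$. $\hfill\blacksquare$

\section{Necessary Conditions and Examples}
\subsection{Necessary Conditions}
Let $w=0$, and give each follower a finite-dimensional controller state $\chi_i$. We consider two classes of stabilizing time-invariant laws.
\begin{itemize}
\item[(a)] \textit{Continuous frame-independent laws.} Here $\dot\chi_i=f_i(\chi_i,s_i)$ and ${}^iu_i={}^iR_i\,\mu_i(\chi_i,s_i)$, with $f_i$ and $\mu_i$ continuous. The closed loop has an asymptotically stable equilibrium with $x=0$.
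\item[(b)] \textit{General $C^1$ laws.} Here $\dot\chi_i=f_i(\chi_i,b_i)$ and ${}^iu_i=\mu_i(\chi_i,b_i)$, where $b_i=({}^ig_{ij})_{j\in\mathcal N_i}$ and $f_i,\mu_i$ are $C^1$. For some constant frames $Q^0$, the closed loop has an exponentially stable equilibrium $(x,\chi)=(0,\chi^0)$. For all constant frames near $Q^0$, the solution from this point satisfies $x(t)\to0$.
\end{itemize}
The law \eqref{law} belongs to (a), and for $\alpha=1$ also to (b). The argument for (a) below is an index obstruction in the tradition of Brockett \cite{brockett}.\vspace{0.2cm}\\
\textbf{Theorem 4.} \textit{Let Assumptions 1 and 2 hold. If a law of class (a) or (b) exists, then}
\begin{equation}\label{nec}
3|S|\le\rank C_S\le\rk(\mathcal E_S)-3\qquad\textit{for every nonempty }S\subseteq\mathcal V_f .
\end{equation}
\textit{In particular, (C1) holds, and so does}
\begin{itemize}
\item[(C2$'$)] \textit{$|\partial S|\ge4$ for every $S\subseteq\mathcal V_f$ with $|S|\ge2$.}
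\end{itemize}
\textit{Proof.} Differentiate $s_S=(s_i)_{i\in S}$ with respect to all $3n$ positions. The kernel of the derivative contains $\ker B_{\mathcal E_S}$ and the three-dimensional space of infinitesimal rotations about the origin. These spaces meet only in zero, because $\mathcal E_S$ contains two nonparallel edges. This proves the second inequality. We prove the first for each class.

\textit{Class (a).} An asymptotically stable equilibrium of a continuous vector field has index $\pm1$ \cite[Section 11.1]{coron}. The homotopy $R_i(\tau x)$, $\tau\in[0,1]$, creates no new zeros. Hence the field with components $(f_i,\mu_i)(\chi_i,s_i(x))$ also has degree $\pm1$ on a small ball about the equilibrium. The degree is unchanged when the $f_i$ and $\mu_i$ are replaced by uniformly close smooth functions.

Suppose that $\rank C_S<3|S|$. By \eqref{motion}, the kernel of $Ds_S$ is isomorphic to the kernel of a matrix that is polynomial in $p$, since $x$ determines each $\Omega_i$. The rank of $Ds_S$ is therefore maximal at a generic target, and it is less than $3|S|$ throughout the ball. The rows belonging to $S$ in the Jacobian of the smooth field are then dependent at every point. By Sard's theorem the degree is zero, a contradiction.

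\textit{Class (b).} The closed-loop Jacobian $J$ at $(0,\chi^0)$ is Hurwitz. For $Q$ near $Q^0$, there is a nearby equilibrium that is $C^1$ in $Q$ and attracts $(0,\chi^0)$. Its $x$-component must be zero. Thus
\[
(f_i,\mu_i)\big(\chi_i(Q),(Q_i^\top g_{ij}^*)_{j\in\mathcal N_i}\big)=0 .
\]
Let $Y_i$ and $Z_i$ be the derivatives of $(f_i,\mu_i)$ with respect to $\chi_i$ and $b_i$. Differentiating in $Q_i$ shows that $Z_i$ maps every common infinitesimal rotation of the bearings into the range of $Y_i$.

The matrix $Y_i$ has three more rows than columns, so its left kernel has dimension at least three. Up to an invertible factor, the rows of $J$ that belong to follower $i$ are the map
\[
(x,\tilde\chi)\mapsto Y_i\tilde\chi_i+Z_i(Db_i)x .
\]
Applying a row vector $\lambda$ from the left kernel of $Y_i$ leaves $\lambda Z_i(Db_i)x$. This vanishes whenever $C_ix=0$, so it lies in the row space of $C_i$. Since $J$ is invertible, the followers in $S$ provide at least $3|S|$ independent vectors of this kind. Hence $\rank C_S\ge3|S|$.

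Finally, Lemma 1 gives $\rk(\mathcal E_S)\le3(|S|+|\mathcal N(S)|)-4$. For $|S|\ge2$, it also gives $\rk(\mathcal E_S)\le3|S|-4+2|\partial S|$. Combining these with \eqref{nec} yields $3|\mathcal N(S)|\ge7$ and $2|\partial S|\ge7$, which are (C1) and (C2$'$). $\hfill\blacksquare$\vspace{0.2cm}

For example, take three followers that see one another, each of which also sees a different leader. This graph satisfies (C1) but not (C2$'$), so no law of either class exists. The followers measure nine angles for their nine coordinates, but three of these angles always sum to $\pi$.

\subsection{Rigid Graphs and Sparsest Graphs}
\textbf{Corollary 1.} \textit{Assumption 3 holds, so that Theorems 2 and 3 apply to generic targets, in each of the following cases.}
\begin{itemize}
\item[(i)] \textit{$n_l\ge3$, and $\mathcal G$ has an infinitesimally elevation angle rigid realization in $\mathbb R^3$.}
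\item[(ii)] \textit{(C1) holds, and still holds after the deletion of any one edge. This is so, in particular, if every follower has four paths to the leaders that share only their first vertex.}
\end{itemize}
\textit{Proof.} (i) Up to row scaling, the elevation angle rigidity matrix is the distance rigidity matrix, and rigidity means that it has rank $3n-6$ \cite{chensun}. This rank is then attained at generic $p$. At such $p$, a velocity field that preserves the edge lengths to first order and vanishes at the leaders must be zero.

If (C1) fails for $S$, rotate $S$ about a line that contains $\mathcal N(S)$ and misses $S$, and keep the other agents still. This is a nonzero field of the forbidden kind. If (C2) fails for $S$ and $o$, the rotations of $S$ about $p_o$ form a three-dimensional space of velocity fields. They preserve all edge lengths except at most two, so a nonzero one preserves all of them. Both cases are impossible.

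(ii) If (C2) fails for $S$ and $o$, at most two edges of $\partial S$ avoid $o$. Deleting one of them, if there is any, leaves $|\mathcal N(S)|\le2$, against the hypothesis. Four paths as described give $|\mathcal N(S)|\ge4$ for all nonempty $S$, and deleting an edge lowers this number by at most one. $\hfill\blacksquare$\vspace{0.2cm}

Part (i) removes the balls under the rigidity assumption of \cite{cheah}, for generic targets and at least three leaders. Part (ii) shows that one edge of redundancy turns the necessary condition (C1) into a sufficient one.\vspace{0.2cm}\\
\textbf{Corollary 2.} \textit{Let Assumptions 1 and 2 hold.}
\begin{itemize}
\item[(i)] \textit{If every follower has three neighbors, then a law of class (a) exists if and only if (C1) and (C2$'$) hold, and these conditions are equivalent to Assumption 3. The same is true for class (b).}
\item[(ii)] \textit{If $n_f\ge2$ and a law of either class exists, then at least $3n_f/2+2$ edges meet the followers. For every even $n_f$, a graph with three leaders attains this number and satisfies Assumption 3.}
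\end{itemize}
\textit{Proof.} (i) By Theorems 2 and 4, it remains only to derive (C2) from (C2$'$). Suppose that (C2) fails for $S$ and $o$. If $o$ has at most one neighbor in $S$, then $|\partial S|\le3$. Otherwise $o$ has at most one neighbor outside $S$, and $|\partial(S\cup\{o\})|\le3$. Both contradict (C2$'$).

(ii) By (C1) and (C2$'$),
\[
2|\mathcal E_{\mathcal V_f}|=\sum_{i\in\mathcal V_f}|\mathcal N_i|+|\partial\mathcal V_f|\ge3n_f+4 .
\]
For equality, take a ladder. One rail is a path from leader 1 to leader 2 through $n_f/2$ followers. The other is a path from leader 1 to leader 3 through the remaining followers. A rung joins the $k$th followers of the two rails, for each $k$. There are $3n_f/2+2$ edges, and every follower has degree three.

Each rail that meets a set $S$ of followers contains at least two edges of $\partial S$ and two agents of $\mathcal N(S)$. The rails share only leader 1. So if both meet $S$, then $|\partial S|\ge4$ and $|\mathcal N(S)|\ge3$. If only one does, the rungs add $|S|$ further edges and neighbors. Thus (C1) and (C2$'$) hold, and part (i) applies. $\hfill\blacksquare$\vspace{0.2cm}

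By comparison, a rigid graph with three or more leaders has at least $3n_f$ edges at the followers, since the follower columns of its rigidity matrix are independent.

\section{Conclusion}
Near a generic spatial target, point agents can track three or more leaders exactly in finite time under constant disturbances, without distances, a common frame or communication. Two cut conditions on the undirected sensing graph suffice. They hold for all rigid graphs with three or more leaders, and they are exact, for the two classes of laws considered, when the followers have degree three.

For higher degrees, a gap remains between (C2) and Theorem 4. We do not know whether the necessary count $\rk(\mathcal E_S)\ge3|S|+3$ is always sufficient. We have not estimated the region of attraction, the gains in the proof may be widely spread in a large formation, and no simulations or experiments are reported. Well-conditioned gains and the case of two leaders are natural next questions.

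\section*{Appendix}
\textbf{Lemma 4.} \textit{Let Assumption 3 hold. Let $\mathcal P$ be a partition of $S\subseteq\mathcal V_f$, let $\mathcal F$ be the set of edges inside $S$ that join different parts, and let $\kappa_X=\min\{3,|\mathcal N(X)\setminus S|\}$. Then}
\[
\rk(\mathcal F)\ge\sum_{X\in\mathcal P}(3-\kappa_X).
\]
\textit{Proof.} Take a partition of $\mathcal F$ that attains the minimum in Lemma 1. A block with two vertices is a \textit{single edge}. Call every other block a \textit{cluster}, and let $t$ be the number of clusters.

For a part $X$, let $d_X$ be the number of single edges with an end in $X$. Let $q_X$ be the number of pairs $(\mathcal K,i)$ in which $\mathcal K$ is a cluster and $i\in\mathcal V(\mathcal K)\cap X$. A single edge contributes $2$ to $\rk(\mathcal F)$, and a cluster contributes $3|\mathcal V(\mathcal K)|-4$. Therefore
\[
\rk(\mathcal F)-\sum_X(3-\kappa_X)=\sum_Xm_X-4t,\qquad m_X=3q_X+d_X+\kappa_X-3 .
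\]
If $q_X=0$, every edge from $X$ to $S\setminus X$ is a single edge, so (C1) gives $m_X\ge0$. If $q_X\ge1$, then again $m_X\ge0$, and we divide $m_X$ equally among the $q_X$ pairs. It suffices to show that the pairs of each cluster receive at least $4$ in total.

Fix a cluster $\mathcal K$. Call an edge of $\mathcal G$ \textit{foreign} if it is not in $\mathcal K$. Call $i\in\mathcal V(\mathcal K)$ an \textit{attachment} if it meets a foreign edge. Let $i$ be an attachment, and let $X$ be its part. There are three cases.
\begin{itemize}
\item If $q_X\ge2$, the pair $(\mathcal K,i)$ receives at least $3(q_X-1)/q_X\ge3/2$.
\item If $q_X=1$ and $|X|\ge2$, no cluster has a vertex in $X\setminus\{i\}$. Every neighbor of $X\setminus\{i\}$ other than $i$ thus lies outside $S$ or is reached by a single edge. By (C1), the pair receives $d_X+\kappa_X\ge2$.
\item If $q_X=1$ and $X=\{i\}$, each foreign edge at $i$ leaves $S$ or is a single edge. If there are $k$ of them, the pair receives $d_X+\kappa_X\ge\min\{3,k\}$.
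\end{itemize}
So every attachment brings at least $1$, and it brings at least $3/2$ unless it meets exactly one foreign edge.

The cluster has at least three attachments. Indeed, either all of its three or more vertices are attachments, or (C1) applies to the set of its other vertices, whose outside neighbors are all attachments.

Suppose that $\mathcal K$ receives less than $4$. Then it has exactly three attachments. Since $1+\frac32+\frac32=4$, two of them meet exactly one foreign edge each. Let $o$ be the third, and put $S'=\mathcal V(\mathcal K)\setminus\{o\}$. Then $|S'|\ge2$. An edge of $\partial S'$ that does not end at $o$ is foreign, so there are at most two such edges. This contradicts (C2). $\hfill\blacksquare$

\end{document}
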